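# Exactly When General Value Function Networks Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A General Value Function Network (GVFN) is a recurrent network whose state consists of value predictions trained by temporal difference (TD) learning. GVFNs have been observed to learn with little or no backpropagation through time, but it has not been known when this can be relied on. We answer this question exactly, in the worst case over environments, for networks that are affine in their weights and may be nonlinear in their state. Memory, bootstrapping and backpropagation each contribute an explicit angle. If the three angles sum to $\chi<\pi/2$, then online Recurrent TD, from any initial weights and on any data stream, comes within a factor $1/\cos\chi$ of the error of the best stable network. This factor is optimal for every contraction rate $\rho$, discount $\gamma$, trace parameter and truncation length. If $\chi>\pi/2$, the algorithm can converge to wrong predictions on-policy, although an exact network exists. For TD(0), the condition is $\rho^2+\gamma^2<1$ with one-step gradients and $2\rho^2+\gamma<1$ with untruncated gradients. One-step gradients have the best worst-case guarantee of any truncation. We also give on-policy counterexamples in which Recurrent TD diverges, for every finite truncation.

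## 1. Introduction

An agent that sees only part of its environment must carry a summary of what it has seen. Recurrent neural networks (RNNs) learn such a summary, usually with backpropagation through time (BPTT) truncated to the last $p$ steps. This is a nonconvex problem, solved with a biased gradient. The available guarantees are mostly local (Massé & Ollivier, 2020), or concern wide networks that stay near their initialization (Cayci & Eryilmaz, 2024).

Predictive representations suggest a way to make the problem easier. If each state component is a prediction about the future, then each component has its own error signal. This idea underlies predictive state representations (Littman, Sutton, & Singh, 2001), TD networks (Sutton & Tanner, 2004) and the General Value Function Networks of Schlegel et al. (2021). In a GVFN, every hidden unit estimates a general value function (GVF) and is trained by Recurrent TD.

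Schlegel et al. found that GVFNs often learn well with $p=1$. They asked when this robustness should fail, and they left open the construction of a counterexample for Recurrent TD. The theory of linear TD (Tsitsiklis & Van Roy, 1997) does not answer either question. A GVFN uses its own predictions twice: the previous prediction is an input, and the next prediction is part of the target. Errors therefore travel in both directions in time.

In this work, we ask: for which memories, horizons, traces and truncations is Recurrent TD guaranteed to find a good state? Let $\rho$ be the contraction rate of the network we compare against, $\gamma$ the discount and $\lambda$ the trace parameter. The answer is governed by

$$
\chi_p=\underbrace{\arcsin\rho}_{\text{memory}}+\underbrace{\arcsin\kappa}_{\text{bootstrapping}}+\underbrace{\arcsin\tau_p}_{\text{backpropagation}},\tag{1}
$$

where

$$
\kappa=\frac{\gamma(1-\lambda)}{1-\lambda\gamma^2},\qquad
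\tau_p=\min_{c\ge0}\ \max_{z\in\mathbb C,\,|z|\le\rho}\big|1-c\,(1+z+\dots+z^{p-1})\big| .
$$

We show that the worst-case ratio between the learner's error and that of the best $\rho$-contracting network is exactly $1/\cos\chi_p$ when $\chi_p<\pi/2$, and is infinite otherwise (Theorems 1 and 2). The upper bound holds in finite time. It needs no Markov, stationarity, mixing or realizability assumption, and no assumption on the width.

Because $\tau_1=0$ and $\tau_p>0$ for $p\ge2$, backpropagation makes the worst case worse. It does help when the recurrence is fixed and linear, and we find the exact threshold in that setting too (Theorem 3). The table gives the main cases; for TD(0), $\kappa=\gamma$.

| Setting | Learning is guaranteed if | If the inequality is reversed |
|---|---|---|
| $p=1$ | $\rho^2+\kappa^2<1$ | can converge to wrong predictions |
| $p=2$ or $p=\infty$ | $2\rho^2+\kappa<1$ | can converge to wrong predictions |
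| fixed linear recurrence, any $p$ | $\rho^{2p}+\kappa^2<1$ | the weights can diverge |

All of these failures occur on-policy, in finite deterministic environments whose values the network can represent exactly.

## 2. Problem Formulation

Let $\mathcal F_t$ be the history up to time $t$. On step $t$ the agent receives an input $x_t$, a vector of cumulants $C_t\in\mathbb R^n$ and a continuation matrix $\Gamma_t\in\mathbb R^{n\times n}$. All three are $\mathcal F_t$-measurable, and $\sup_t\mathbb E|C_t|^2<\infty$. We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The answers to the $n$ GVF questions satisfy

$$
V_t=\mathbb E[\,C_{t+1}+\Gamma_{t+1}V_{t+1}\mid\mathcal F_t\,].\tag{2}
$$

For ordinary on-policy GVFs, $\Gamma_t$ is diagonal. Linear compositions of GVFs give off-diagonal entries. For an off-policy question, the corresponding rows of $C_t$ and $\Gamma_t$ include the importance sampling ratio.

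A GVFN is a state update $f_\theta(s,x)\in\mathbb R^n$, with weights $\theta\in\mathbb R^d$, whose state should approximate $V_t$. Fix a truncation $p\in\{1,2,\dots,\infty\}$, a trace parameter $\lambda\in[0,1]$, a step size $\alpha>0$ and a closed convex set $\Theta\subseteq\mathbb R^d$ with Euclidean projection $\Pi_\Theta$. Starting from $s_0$, $\theta_1\in\Theta$ and $Z_0=0$, **Recurrent TD** is

$$
\begin{aligned}
s_t&=f_{\theta_t}(s_{t-1},x_t),\\
\Phi_t&=\partial_\theta f_{\theta_t}(s_{t-1},x_t),\qquad J_t=\partial_s f_{\theta_t}(s_{t-1},x_t),\\
S_t&=\textstyle\sum_{k=0}^{\min(p,t)-1}J_t\cdots J_{t-k+1}\,\Phi_{t-k}&&\triangleright\text{ sensitivities by truncated BPTT}\\
Z_t&=S_t+\lambda\Gamma_t^\top Z_{t-1}&&\triangleright\text{ eligibility trace}\\
\delta_t&=C_{t+1}+\Gamma_{t+1}f_{\theta_t}(s_t,x_{t+1})-s_t,\\
\theta_{t+1}&=\Pi_\Theta(\theta_t+\alpha Z_t^\top\delta_t).
\end{aligned}\tag{3}
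$$

With $\Theta=\mathbb R^d$ and $\lambda=0$, this is the Recurrent TD update of Schlegel et al. (2021), with sensitivities computed from stored activations. Off-policy, they apply the ratio to the whole TD error, which gives the same conditional mean. With $p=1$ and diagonal $\Gamma_t$, (3) is their TD($\lambda$) update. With $p=\infty$, the sensitivities are those of real-time recurrent learning.

We compare the learner to a fixed network $\theta^*\in\Theta$ that runs on its own states: $s^*_t=f_{\theta^*}(s^*_{t-1},x_t)$, with $s_0^*=s_0$. Errors over $T$ steps are measured by

$$
\|a\|^2=\frac1T\sum_{t=1}^T\mathbb E|a_t|^2 .
$$

Our goal is to bound $\|s-V\|$ in terms of $\|s^*-V\|$.

**Assumption 1 (Discounting).** There are constants $\gamma<1$ and $g$, with $\lambda g<1$, such that $\mathbb E[\Gamma_{t+1}\Gamma_{t+1}^\top\mid\mathcal F_t]\preceq\gamma^2I$ and $|\Gamma_t|\le g$.

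On-policy GVFs with continuations at most $\gamma$ satisfy this with $g=\gamma$. By the Cauchy–Schwarz inequality, the right side of (2) is a $\gamma$-contraction in the norm $\sup_t(\mathbb E|V_t|^2)^{1/2}$. We let $V$ be its unique fixed point in that norm, and set

$$
\xi_t=C_{t+1}+\Gamma_{t+1}V_{t+1}-V_t,\qquad\sigma^2=\sup_t\mathbb E|\xi_t|^2 .
$$

**Assumption 2 (Affine in the Weights).** $f_\theta(s,x)=f_0(s,x)+\Phi(s,x)\theta$, where $|\Phi(s,x)|\le1$.

Any bound on $\Phi$ can be brought to $1$ by rescaling. With bounded inputs, the assumption covers the RNN $s_t=W\tanh(s_{t-1})+Ux_t$ with $W$ and $U$ both trained. It also covers linear networks with clipped feedback, separate weights for each action, and any bounded features of $(s,x)$. The state remains a nonlinear function of $\theta$, because $f_\theta$ is composed with itself.

**Assumption 3 (Stable Memory).** For some $\rho<1$, the map $f_{\theta^*}(\cdot,x)$ is $\rho$-Lipschitz for every $x$. If $p\ge2$, then $f_\theta(\cdot,x)$ is differentiable and $\rho$-Lipschitz for every $\theta\in\Theta$.

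For $p=1$, only the comparator has to be stable. We can then take $\Theta=\mathbb R^d$, and the learner may pass through unstable networks. For $p\ge2$, the assumption keeps the sensitivities bounded. In the RNN above, it is enforced by projecting onto $|W|\le\rho$, as in Miller and Hardt (2019).

## 3. A Case Study with a Single GVF

Before the general results, we show how memory and bootstrapping interfere in the smallest GVFN. The environment is a cycle of $N$ states, observed through $x_t=\cos\omega t$ with $\omega=2\pi/N$. Let $V$ be the periodic solution of $V_t=\rho V_{t-1}+x_t$. This is the GVF with continuation $\gamma$ and cumulant $C_{t+1}=V_t-\gamma V_{t+1}$. The network is

$$
s_t=\theta^{(1)}\operatorname{clip}(s_{t-1})+\theta^{(2)}x_t,
$$

with the clipping level above $\max_t|V_t|$. Both weights are trained, and $\theta^*=(\rho,1)$ is exact.

**Proposition 1.** *For every finite $p$, there is a value $\rho=\gamma<1$ for which the following holds on the cycle with $N=2p+4$. For all small $\alpha$, the exact solution $(\theta_t,s_t)=(\theta^*,V_t)$ is an unstable periodic orbit of unprojected Recurrent TD with $\lambda=0$. For $p=1$, one can take $\rho=\gamma=0.8$.*

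*Proof.* Let $\phi_t=(V_{t-1},x_t)^\top$ and $\bar\phi_t=\sum_{k<p}\rho^k\phi_{t-k}$. The TD error vanishes on the orbit, so perturbing the sensitivities has no first-order effect. The linearization in $d_t=\theta_t-\theta^*$ and $e_t=s_t-V_t$ is therefore the closed system

$$
e_t=\rho e_{t-1}+\phi_t^\top d_t,\qquad d_{t+1}=d_t+\alpha\bar\phi_t\big(\gamma(\rho e_t+\phi_{t+1}^\top d_t)-e_t\big).
$$

At $\alpha=0$, its map over one period has the eigenvalue $\rho^N$ and a semisimple double eigenvalue $1$. The eigenvectors for $1$ consist of a constant $d$ and its periodic response $e$. By first-order perturbation theory, the double eigenvalue moves to $1-\alpha\beta+o(\alpha)$, where $\beta$ ranges over the eigenvalues of the matrix $H$ defined by

$$
Hd=\sum_{t=1}^N\bar\phi_t(e_t-\gamma e_{t+1}).
$$

The two components of $\phi_t$ are linearly independent sinusoids. So for $d\ne0$, the response $e$ is a nonzero sinusoid of frequency $\omega$. Since $\bar\phi_t^\top d=e_t-\rho^pe_{t-p}$,

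$$
d^\top Hd=\operatorname{Re}\big[(1-\rho^pe^{ip\omega})(1-\gamma e^{i\omega})\big]\sum_{t=1}^Ne_t^2.\tag{4}
$$

At $\rho=\gamma=1$, the real part equals $-4\sin\frac{p\omega}2\sin\frac\omega2\cos\frac{(p+1)\omega}2$. This is negative for $\omega=\pi/(p+2)$, so the real part is also negative for $\rho=\gamma$ near $1$. For $p=1$ and $\rho=\gamma=0.8$, it equals $-0.12$. Both eigenvalues of $H$ then have negative real part. The period map thus has an eigenvalue outside the unit circle, and the orbit is unstable. ∎

Each factor in (4) has positive real part, so neither truncation nor bootstrapping causes this instability alone. It appears when their phases add to more than a right angle. We next show that the same addition of angles governs nonlinear networks on arbitrary streams.

## 4. A Global Guarantee for Recurrent TD

We first give two geometric lemmas, and then prove the guarantee.

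### 4.1 The Three Angles

For nonzero vectors in a real Hilbert space, let $\angle(a,b)\in[0,\pi]$ be the usual angle. It is the distance on the unit sphere, and so satisfies the triangle inequality. Define

$$
m_p(z)=\sum_{0\le k<p}z^k,\qquad A(z)=\frac{1-z}{1-\lambda z}.
$$

We use von Neumann's (1951) inequality: if $Q$ is a Hilbert space operator with $\|Q\|\le r$, and $h$ is analytic on a neighborhood of the disc $|z|\le r$, then $\|h(Q)\|\le\max_{|z|\le r}|h(z)|$. For $h$ with real coefficients, it applies to real spaces by complexification.

**Lemma 1.**

*(a) If $a\neq0$ and $\|cb-a\|\le\tau\|a\|$, with $c>0$ and $\tau<1$, then $\angle(a,b)\le\arcsin\tau$ and $\|b\|\ge(1-\tau)\|a\|/c$.*

*(b) If $\|Q\|\le\gamma$, then $\|cA(Q)-I\|\le\kappa<1$ for $c=(1-\lambda^2\gamma^2)/(1-\lambda\gamma^2)$. On the circle $|z|=\gamma$, the argument of $A(z)$ takes every value in $[-\arcsin\kappa,\arcsin\kappa]$.*

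*(c) If $\|Q\|\le\rho$, then $\|c\,m_p(Q)-I\|\le\tau_p$ for the $c$ that attains $\tau_p$. Moreover, $\tau_1=0$ and $\tau_2=\tau_\infty=\rho$, and $\tau_p>0$ whenever $p\ge2$ and $\rho>0$.*

*Proof.* For (a), a ball of radius $\tau\|a\|$ around $a$ subtends a half-angle $\arcsin\tau$ at the origin. The norm bound is the triangle inequality.

For (b), direct calculation gives

$$
1-cA(z)=\frac{1-\lambda}{1-\lambda\gamma^2}\cdot\frac{z-\lambda\gamma^2}{1-\lambda z}.
$$

On $|z|=\gamma$ we have $|z-\lambda\gamma^2|=\gamma|1-\lambda z|$, so this has modulus $\kappa$. Von Neumann's inequality gives the operator bound. If $\kappa>0$, then $cA$ is a Möbius map taking $|z|=\gamma$ onto the circle of radius $\kappa$ around $1$, which gives the range of the argument. If $\kappa=0$, then $A=1$ on that circle.

For (c), the operator bound is again von Neumann's inequality, and $m_1=1$. The functions $m_2$ and $(1-\rho^2)m_\infty$ both map $|z|=\rho$ onto the circle of radius $\rho$ around $1$. Hence $\tau_2,\tau_\infty\le\rho$. Their arguments reach $\arcsin\rho$, so (a) gives equality. Finally, $m_p$ is not constant for $p\ge2$. ∎

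The second lemma turns approximate orthogonality into an error bound.

**Lemma 2.** *Let $e,y,e',y'$ be nonzero vectors with $\angle(e,e')+\angle(y,y')\le\chi<\pi/2$ and $\|e'\|\|y'\|\ge\mu\|e\|\|y\|$, where $\mu>0$. If $\langle e',y'\rangle\le\varepsilon$ for some $\varepsilon\ge0$, then*

$$
\|y\|\cos\chi\le\|y-e\|+\sqrt{2\varepsilon/\mu}.
$$

*Proof.* Let $\varphi=\angle(e,y)$. The distance from $y$ to the ray through $e$ gives $\|y-e\|\ge\|y\|\sin\min(\varphi,\pi/2)$. This proves the claim if $\varphi+\chi\ge\pi/2$.

Otherwise, let $c=\cos(\varphi+\chi)>0$. Since $\angle(e',y')\le\varphi+\chi$, we have $c\mu\|e\|\|y\|\le\varepsilon$. Also,

$$
\sin\varphi=\sqrt{1-c^2}\cos\chi-c\sin\chi\ge\cos\chi-2c .
$$

Thus $D=\|y\|\cos\chi-\|y-e\|$ is at most $2c\|y\|$. By the triangle inequality, it is also at most $\|e\|$. If $D>0$, then $D^2\le2c\|e\|\|y\|\le2\varepsilon/\mu$. ∎

### 4.2 The Guarantee

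With these two lemmas, we can prove the main upper bound.

**Theorem 1.** *Under Assumptions 1–3, suppose $\chi_p<\pi/2$. There are constants $\alpha_0>0$ and $B$, depending only on $\rho,\gamma,\lambda,p$ and $g$, such that for all $\alpha\le\alpha_0$, all $\theta_1\in\Theta$ and all $T$,*

$$
\|s-V\|\le\Big(\frac1{\cos\chi_p}+B\sqrt\alpha\Big)\|s^*-V\|+B\Big(\frac{|\theta_1-\theta^*|}{\sqrt{\alpha T}}+\sigma\sqrt\alpha\Big).
$$

With $\alpha=T^{-1/2}$, all correction terms vanish as $T^{-1/4}$. The constants do not depend on the number of GVFs or weights.

*Proof.* We first compute the mean TD error (Part 1). We then show that learning makes one inner product small (Part 2), and finish by adding angles (Part 3). The constant $B$ may change from line to line. Define

$$
y=s-V,\quad y^*=s^*-V,\quad e=s-s^*,\quad u_t=\Phi_t(\theta_t-\theta^*),\quad\Delta_t=\theta_{t+1}-\theta_t .
$$

By Assumption 2, $u_t=s_t-f_{\theta^*}(s_{t-1},x_t)$. Hence, with $e_0=0$,

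$$
|e_t-u_t|=|f_{\theta^*}(s_{t-1},x_t)-f_{\theta^*}(s^*_{t-1},x_t)|\le\rho|e_{t-1}|.\tag{5}
$$

We may assume $\|y^*\|<\infty$. Induction using (5) then shows that all quantities up to time $T$ are square integrable.

Let $\mathcal H$ be the Hilbert space of adapted sequences $(a_1,\dots,a_T)$ in $\mathbb R^n$, with norm $\|\cdot\|$. With the convention $a_0=a_{T+1}=0$, define operators on $\mathcal H$ by

$$
(Pa)_t=\mathbb E[\Gamma_{t+1}a_{t+1}\mid\mathcal F_t],\qquad(\mathcal Ja)_t=J_ta_{t-1}.
$$

Here $J_t$ are the Jacobians from the learner's actual run. For $p=1$ they are not used, and we set $\mathcal J=0$. The adjoint of $P$ is $(P^*a)_t=\Gamma_t^\top a_{t-1}$. Assumption 1 therefore gives $\|P\|\le\gamma$, and Assumption 3 gives $\|\mathcal J\|\le\rho$.

Unrolling (3) gives $Z_t=\sum_{j<t}L_{t,j}\Phi_{t-j}$, where the matrices $L_{t,j}$ are the kernel of the operator

$$
L=(I-\lambda P^*)^{-1}m_p(\mathcal J),\qquad(La)_t=\sum_{0\le j<t}L_{t,j}a_{t-j}.
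$$

Each $L_{t,j}$ is a sum of at most $j+1$ products of $j$ factors. Each factor has norm at most $\nu=\max(\lambda g,\rho)<1$. Thus $|L_{t,j}|\le(j+1)\nu^j$, and so $|Z_t|\le B$ and $\|L\|\le B$.

**Part 1:** *The mean TD error is $-(I-P)y$, up to a term of order $\alpha$.*

The update at time $T$ does not affect $s_1,\dots,s_T$. For the analysis, we may therefore redefine $\delta_T=-y_T$. For $t<T$, we have $f_{\theta_t}(s_t,x_{t+1})=s_{t+1}-\Phi_{t+1}\Delta_t$, so

$$
\delta_t=\xi_t-y_t+\Gamma_{t+1}y_{t+1}-\Gamma_{t+1}\Phi_{t+1}\Delta_t .
$$

Projection is nonexpansive, so $\|\Delta\|\le B\alpha\|\delta\|$. It follows that $\|\delta\|\le\sigma+(1+g)\|y\|+B\alpha\|\delta\|$. For small enough $\alpha_0$, this gives

$$
\|\delta\|\le B(\sigma+\|y\|).\tag{6}
$$

Let $\bar\delta_t=\mathbb E[\delta_t\mid\mathcal F_t]$. Since $\mathbb E[\xi_t\mid\mathcal F_t]=0$,

$$
\bar\delta=-(I-P)y-r,\qquad\|r\|\le g\|\Delta\|\le B\alpha\|\delta\|.\tag{7}
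$$

**Part 2:** *Learning makes $\langle m_p(\mathcal J)u,\,A(P)y\rangle$ small.*

Let $z_t=Z_t(\theta_t-\theta^*)$, which is adapted. Because $\theta^*\in\Theta$,

$$
|\theta_{t+1}-\theta^*|^2\le|\theta_t-\theta^*|^2+2\alpha z_t^\top\delta_t+B\alpha^2|\delta_t|^2 .
$$

Summing over $t\le T$ and taking expectations gives

$$
-\langle z,\bar\delta\rangle\le\frac{|\theta_1-\theta^*|^2}{2\alpha T}+B\alpha\|\delta\|^2.\tag{8}
$$

Next, write $z=Lu+r'$, where $r'_t=\sum_jL_{t,j}\Phi_{t-j}(\theta_t-\theta_{t-j})$. The difference $\theta_t-\theta_{t-j}$ is a sum of $j$ increments. Therefore

$$
\|r'\|\le\sum_{j\ge0}j(j+1)\nu^j\,\|\Delta\|\le B\alpha\|\delta\| .
$$

By (7),

$$
-\langle z,\bar\delta\rangle=\langle Lu,(I-P)y\rangle+\langle Lu,r\rangle-\langle r',\bar\delta\rangle .
$$

The first term on the right equals $\langle m_p(\mathcal J)u,A(P)y\rangle$. The other two are together at most $B\alpha\|\delta\|(\|u\|+\|\delta\|)$ in absolute value. By (5), $\|u\|\le2\|e\|\le2(\|y\|+\|y^*\|)$. Combining these bounds with (6) and (8),

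$$
\langle m_p(\mathcal J)u,A(P)y\rangle\le\varepsilon:=\frac{|\theta_1-\theta^*|^2}{2\alpha T}+B\alpha(\sigma+\|y\|+\|y^*\|)^2.\tag{9}
$$

**Part 3:** *The three angles add.*

The theorem is immediate if $e=0$ or $y=0$. Otherwise, (5) gives $\|u-e\|\le\rho\|e\|$. Also, $\chi_p<\pi/2$ implies $\tau_p<1$, so the $c$ attaining $\tau_p$ is positive. Lemma 1 now gives

$$
\angle(e,u)\le\arcsin\rho,\qquad\angle(u,m_p(\mathcal J)u)\le\arcsin\tau_p,\qquad\angle(y,A(P)y)\le\arcsin\kappa .
$$

It also gives $\|m_p(\mathcal J)u\|\,\|A(P)y\|\ge\mu\|e\|\|y\|$, for a constant $\mu>0$ that depends only on $\rho,\gamma,\lambda,p$. Apply Lemma 2 with $e'=m_p(\mathcal J)u$ and $y'=A(P)y$. Since $y-e=y^*$, (9) yields

$$
\|y\|\le\frac{\|y^*\|}{\cos\chi_p}+\frac{B|\theta_1-\theta^*|}{\sqrt{\alpha T}}+B\sqrt\alpha\,(\sigma+\|y\|+\|y^*\|).
$$

Choose $\alpha_0$ so that $B\sqrt{\alpha_0}\le1/2$. Moving the $\|y\|$ term to the left, and using $(1-B\sqrt\alpha)^{-1}\le1+2B\sqrt\alpha$, completes the proof. ∎

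In the six-state cycle of Section 3, with $p=1$ and $\rho=\gamma=0.8$, choosing $\lambda=1/2$ gives $\kappa<0.6$. Theorem 1 then applies, with $\sigma=0$ and a comparator whose error decays geometrically. For small $\alpha$, the sum $\sum_t|s_t-V_t|^2$ is therefore finite, from any initial weights.

The predictive constraint enters through the identity $y-e=y^*$: every coordinate that is fed back also has a target. Without the constraint, no such bound holds for any $\rho>0$, even at $\gamma=0$. Consider a state $(a,b)$ with $f_\theta(a,b)=(\theta,F(a))$, where only $b$ is a prediction and its target is $F(1)\ne0$. If $F$ is smooth, $\rho$-Lipschitz and zero near the origin, then $\theta^*=1$ is exact after one step. Yet from $s_0=0$ and any small $\theta_1$, the weight never moves, for any $p$.

## 5. The Guarantee Cannot Be Improved

The proof above uses the triangle inequality for angles, which could have been wasteful. We now build environments in which all three angles lie in one plane and approach their largest values together.

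### 5.1 Cycle Worlds

Let $\Omega$ rotate one plane of $\mathbb R^n$ by an angle $\omega$, and fix its orthogonal complement. Suppose $\Omega^N=I$. Fix a unit vector $u$, a vector $v$ and a smooth $\rho$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$. The *cycle world* for these choices has

$$
x_t=t\bmod N,\qquad\Gamma_t=\gamma I,\qquad C_{t+1}=\Omega^t(I-\gamma\Omega)v,
$$

so that $V_t=\Omega^tv$. The network has one weight, with $\Theta=\mathbb R$ and $s_0=0$:

$$
f_\theta(s,x_t)=\Omega^t\big(F(\Omega^{1-t}s)+\theta u\big).
$$

Assumptions 1–3 hold for every $\theta^*$. In the rotating coordinates $\hat s_t=\Omega^{-t}s_t$, the update is simply $\hat s_t=F(\hat s_{t-1})+\theta_tu$. The following lemma, proved in Appendix A, describes learning when $F$ is linear.

**Lemma 3.** *Suppose $F(s)=Js$ with $|J|\le\rho$. Let $w=(I-J)^{-1}u$ and $k=\langle m_p(J)u,\,A(\gamma\Omega)w\rangle$.*

*(i) If $k>0$ and $\langle m_p(J)u,A(\gamma\Omega)v\rangle=0$, then for all small $\alpha$ we have $\theta_t\to0$ and $s_t\to0$. Moreover, $\sup_t|s_t|\le B(|\theta_1|+\alpha)$, with $B$ independent of $\theta_1$ and $\alpha$.*

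*(ii) If $k<0$ and $v=w$, then for each $\theta_1\ne1$ and all sufficiently small $\alpha$, $|\theta_t|$ grows exponentially.*

### 5.2 A Matching Lower Bound

**Theorem 2.** *Let $\rho\in(0,1)$, $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $p\in\{1,2,\dots,\infty\}$. Let $\psi\in(0,\pi/2]$ satisfy $\psi<\chi_p$. There is a cycle world with six GVFs in which, for all sufficiently small $\alpha$ and $|\theta_1|$, Recurrent TD converges to $\theta=0$ and*

$$
\lim_{t\to\infty}|s_t-V_t|=|v|>0,\qquad\lim_{t\to\infty}|s^*_t-V_t|=|v|\cos\psi\quad\text{for }\theta^*=1 .
$$

*Proof.* We split $\psi=a+b+\eta$ among the three terms of (1), as follows.

- **Case 1:** $\arcsin\rho+\arcsin\kappa\le\pi/2$. Take $a,b,\eta$ proportional to $\arcsin\rho,\arcsin\kappa,\arcsin\tau_p$.
- **Case 2:** $\arcsin\rho+\arcsin\kappa>\pi/2$. Take $\eta=0$, and $a,b$ proportional to $\arcsin\rho,\arcsin\kappa$.

In both cases $0<a<\arcsin\rho$, and either $\eta=0$ or $0<\eta<\arcsin\tau_p$. By Lemma 1(b), $b=\arg A(\gamma e^{i\omega})$ for some $\omega$. By moving $\omega$ slightly and absorbing the change of $b$ into $a$, we can make $\omega/2\pi$ rational.

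**Part 1:** *There are $J$ and a unit vector $u$ with $|J|<\rho$ and $\angle(u,m_p(J)u)=\eta$.*

If $\eta=0$, take $J=0$ and any $u$. Otherwise, let $\mathcal K\subset\mathbb R^2$ be the convex hull of the compact set $\{(\operatorname{Re}m_p(z),|m_p(z)|^2):|z|\le\rho\}$. Then

$$
\tau_p^2=\min_{c\ge0}\ \max_{(X,Y)\in\mathcal K}\ (1-2cX+c^2Y).
$$

The objective is convex in $c$ and affine in $(X,Y)$, and $\mathcal K$ is compact. By the minimax theorem, there is $(X,Y)\in\mathcal K$ with

$$
\tau_p^2=\min_{c\ge0}\,(1-2cX+c^2Y)=1-\max(X,0)^2/Y .
$$

Here $Y>0$, because $m_p$ has no zeros in the open unit disc.

By Carathéodory's theorem, $(X,Y)$ is a mixture of the points given by some $z_1,z_2,z_3$, with weights $\mu_1,\mu_2,\mu_3$. On $\mathbb C^3=\mathbb R^6$, take $J_0=\operatorname{diag}(z_1,z_2,z_3)$ and $u=(\sqrt{\mu_1},\sqrt{\mu_2},\sqrt{\mu_3})$. The angle between $u$ and $m_p(J_0)u$ has cosine $X/\sqrt Y$, and so is at least $\arcsin\tau_p>\eta$. The angle between $u$ and $m_p(\ell J_0)u$ is continuous in $\ell\in[0,1]$ and is zero at $\ell=0$. It therefore equals $\eta$ for some $\ell<1$, and we take $J=\ell J_0$.

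**Part 2:** *The comparator has limiting error $|v|\cos\psi$.*

Identify a plane containing $u$ and $m_p(J)u$ with $\mathbb C$, so that $u=1$ and $\arg m_p(J)u=-\eta$. Let $\Omega$ rotate this plane by $\omega$. In this plane, set

$$
h=1+i\tan a,\qquad v=\frac{|h|}{\sin\psi}\,e^{i(\pi/2-b-\eta)} .
$$

The angle between $h$ and $v$ is $\pi/2-\psi$, and $|h|=|v|\sin\psi$. Thus $h$ is the orthogonal projection of $v$ onto the line through $h$, and $|v-h|=|v|\cos\psi$.

The real matrix $Q=(h-u)h^\top/|h|^2$ has norm $\sin a<\rho$ and satisfies $Qh=h-u$. Define

$$
F(s)=\big(J+\beta(|s|)(Q-J)\big)s,
$$

where $\beta$ is smooth, takes values in $[0,1]$, is $0$ on $[0,\epsilon]$ and is $1$ on $[1,\infty)$. The Jacobian of $F$ has norm at most $\max(|J|,|Q|)+2\sup_r r|\beta'(r)|$. Because $\int_0^1dr/r$ diverges, the supremum can be made arbitrarily small by choosing $\epsilon>0$ small. We can therefore make $F$ $\rho$-Lipschitz.

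Since $|h|\ge1$, we have $F(h)+u=h$. By contraction, $\Omega^{-t}s_t^*\to h$ when $\theta^*=1$. The comparator's error thus tends to $|v-h|$.

**Part 3:** *The learner converges to $\theta=0$.*

The vector $A(\gamma\Omega)v$ lies in our plane and has argument $\pi/2-\eta$. It is therefore orthogonal to $m_p(J)u$.

It remains to check that $k>0$ in Lemma 3. We have $m_p(J)u=(I-J^p)w$, where $J^\infty=0$. By Lemma 1,

$$
\angle\big(m_p(J)u,\,A(\gamma\Omega)w\big)\le\arcsin|J^p|+\arcsin\kappa .
$$

In Case 1 this is below $\pi/2$, because $|J^p|<\rho$. In Case 2 it is below $\pi/2$, because $J=0$. So Lemma 3(i) applies to the linear map $s\mapsto Js$.

For small $\alpha$ and $|\theta_1|$, the linear run stays inside the ball of radius $\epsilon$, where $F(s)=Js$. It is therefore also the run for $F$. Hence $\theta_t\to0$ and $s_t\to0$, and the learner's error tends to $|v|$. ∎

### 5.3 Consequences for Truncation, Traces and the Objective

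**Corollary 1.** *For $\rho>0$, the smallest constant that can replace $1/\cos\chi_p$ in Theorem 1 is $1/\cos\chi_p$ itself. If $\chi_p\ge\pi/2$, no finite constant works. If $\chi_p>\pi/2$, Recurrent TD can converge to wrong predictions when an exact network exists.*

*Proof.* For the first two claims, let $\psi$ increase to $\min(\chi_p,\pi/2)$ in Theorem 2. For the last, take $\psi=\pi/2$. ∎

Since $\chi_1=\arcsin\rho+\arcsin\kappa$, the condition $\chi_1<\pi/2$ is $\rho^2+\kappa^2<1$. For $p=2$ and $p=\infty$, the condition is $\cos(2\arcsin\rho)>\kappa$, that is, $2\rho^2+\kappa<1$.

**Corollary 2 (One-Step Gradients are Best in the Worst Case).** *Suppose $\rho>0$ and $\rho^2+\kappa^2<1$. For every $p\ge2$, including $p=\infty$, the worst-case factor is strictly larger than for $p=1$. If $\chi_p>\pi/2$, there is a cycle world in which, for small $\alpha$, one-step gradients learn the exact values from every initial weight, while truncation $p$ converges to wrong values from an open set of initial weights.*

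*Proof.* Lemma 1(c) gives $\chi_p>\chi_1$, so the first claim follows from Corollary 1. For the second, take $\psi=\pi/2$ in Theorem 2. In that world $\sigma=0$ and $\sum_t|s_t^*-V_t|^2<\infty$. Theorem 1 with $p=1$ then gives $\sum_t|s_t-V_t|^2<\infty$. ∎

For example, $\rho=0.5$, $\gamma=0.7$ and $\lambda=0$ separate one-step gradients from untruncated gradients in this way.

Traces can restore the guarantee. For $p=1$ and $\gamma>0$, the condition $\chi_1<\pi/2$ is equivalent to

$$
1-\lambda<\frac{(1-\gamma^2)\sqrt{1-\rho^2}}{\gamma\big(1-\gamma\sqrt{1-\rho^2}\big)} .
$$

On-policy, a suitable $\lambda<1$ exists for all $\rho,\gamma<1$. For any fixed $\rho>0$, however, $1-\lambda$ must be $O(1-\gamma)$. To be safe in the worst case, the trace has to span a constant fraction of the prediction horizon.

Theorem 2 also bears on the mean-squared projected Bellman network error (MSPBNE), the objective of Schlegel et al. (2021). By their Lemma 1, this objective is zero when the expected TD(0) update with exact sensitivities is zero. Take $p=\infty$, $\lambda=0$ and $\psi=\pi/2$, which is possible whenever $\rho>0$ and $2\rho^2+\gamma>1$. In steady state, the update vanishes both at the exact network $\theta=1$ and at the network $\theta=0$, which predicts zero. Both are global minima of the MSPBNE, so even exact minimization of that objective can return wrong predictions.

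## 6. When Backpropagation Helps

Backpropagation corrects the update using the learner's own Jacobian. In Theorem 2, that Jacobian is a poor guide to how the network behaves between the learner's state and the comparator's. If the recurrence is fixed and linear, the two agree, and the correction cancels part of the memory angle.

**Theorem 3.** *Consider networks $f_\theta(s,x)=J(x)s+f_0(x)+\Phi(x)\theta$ with $|J(x)|\le\rho<1$, under Assumptions 1 and 2. Let $\rho^\infty=0$.*

*(a) If $\rho^{2p}+\kappa^2<1$, the bound of Theorem 1 holds with $\arcsin\rho^p+\arcsin\kappa$ in place of $\chi_p$.*

*(b) If $\rho^{2p}+\kappa^2>1$, there is a cycle world with two GVFs and a network of this form for which $\theta^*=1$ is exact in steady state. For each $\theta_1\ne1$ and all sufficiently small $\alpha$, Recurrent TD diverges exponentially in this world.*

*Proof.* For (a), we now have $e_t-u_t=J_te_{t-1}$ in the proof of Theorem 1. Define $\mathcal J$ by these Jacobians, including when $p=1$. Then $u=(I-\mathcal J)e$, so $m_p(\mathcal J)u=(I-\mathcal J^p)e$. By Lemma 1(a), this vector makes an angle at most $\arcsin\rho^p$ with $e$, and has norm at least $(1-\rho^p)\|e\|$. Parts 1 and 2 did not use $\chi_p<\pi/2$, and Part 3 applies with this smaller angle.

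For (b), identify $\mathbb R^2$ with $\mathbb C$. Choose $q$ with $|q|=\rho$ and $\arg(1-q^p)=-\arcsin\rho^p$. Take $F(s)=qs$, $u=1$ and $v=w=1/(1-q)$. Choose $\omega$ with $\arg A(\gamma e^{i\omega})=\arcsin\kappa$. The angle between $m_p(q)=(1-q^p)w$ and $A(\gamma e^{i\omega})w$ is

$$
\arcsin\rho^p+\arcsin\kappa\in(\pi/2,\pi).
$$

Hence $k<0$, and this remains true for a nearby $\omega$ with $\omega/2\pi$ rational. Lemma 3(ii) completes the proof. ∎

For every finite $p$ and every $\lambda<1$, the condition in (b) holds when $\rho$ and $\gamma$ are close enough to $1$. This supplies the counterexample that Schlegel et al. (2021) left open. It needs neither off-policy sampling nor compositional questions.

Their Recurrent GTD correction does not change the sign of the update here, if it uses the same truncated sensitivities. For $\lambda=0$, the Hessian term is zero and consecutive steady-state sensitivities differ by a rotation through $\omega$. With $\theta$ frozen and the auxiliary weight at equilibrium, the Recurrent GTD update is therefore $1-\gamma\cos\omega>0$ times the Recurrent TD update.

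## 7. Connections to Other Analyses

Without recurrence, our setting is linear TD. For $\rho=0$ and $\lambda=0$, Theorem 1 recovers the familiar factor $1/\sqrt{1-\gamma^2}$, the Pythagorean refinement of the bound of Tsitsiklis and Van Roy (1997). Schapire and Warmuth (1996) analyzed TD methods on arbitrary sequences, and Bhandari, Russo and Singal (2018) gave finite-time bounds. The squared-distance argument in Part 2 of our proof is standard in that literature.

For nonlinear TD, Tsitsiklis and Van Roy gave an on-policy counterexample with a spiral parametrization, and Maei et al. (2009) proved local convergence for gradient TD methods. In our Theorem 3(b), the predictions are linear in the weight, and the divergence comes from combining truncation with bootstrapping. Tanner and Sutton (2005) observed that traces let TD networks solve problems that one-step targets could not, which is consistent with Section 5.3.

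The closest result on recurrent TD is that of Cayci and Eryilmaz (2024). They prove finite-time bounds for wide diagonal RNNs near initialization, with full gradients, independent trajectories and values in a neural tangent class. Their networks have free hidden units, which ours do not. Our bounds hold at any width and truncation, on one stream, and without realizability.

Among predictive state methods, the closest analysis is that of Sun et al. (2016). Their guarantee for a stationary filter compares it to the best one-step regression on the states that the learner visited. Theorem 1 compares to the best stable network running on its own states. Kumar and Isola (2026) also train recurrent networks against predictive state targets, supplied by a teacher. Neither work uses TD targets.

Our proof borrows two older ideas. Recursive identification schemes that ignore the dependence of their regressors on the weights have long been analyzed through positive-real and small-gain conditions (Landau, 1976; Ljung, 1977; Rupp & Sayed, 1997). Inequality (5) and the frequency calculation (4) are in that tradition. The angle of an operator and its min–max description are due to Gustafson (see Gustafson, 1968), and sums of angles appear in the stability analysis of feedback loops (Sontag, 2006). To our knowledge, the joint law (1), the matching lower bounds, and the resulting comparison between truncations are new.

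## 8. Discussion and Conclusions

We determined the worst-case performance of Recurrent TD for stable GVFNs that are affine in their weights, for every discount, trace and truncation. Constraining the whole state to be predictions gives a global guarantee that fails with even one free unit. One-step gradients attain the best such guarantee. Bootstrapping limits how much memory the guarantee can tolerate, and longer traces relax that limit.

The results have limits. They are worst-case statements, and the environments in Theorem 2 are built for the purpose. They do not say that backpropagation is harmful on typical problems. Assumption 2 excludes a sigmoid applied after the weights, as in the Compass World experiments of Schlegel et al. (2021). Assumption 1 covers off-policy questions only when the importance ratios are small enough relative to the discount. At $\chi_p=\pi/2$ we show that no finite factor exists, but we do not decide whether exactly representable values are always learned.

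A natural next step is to use these results when choosing questions. The discounts determine $\kappa$, and the questions determine how contractive an accurate network can be. Condition (1) thus gives a criterion for whether a proposed set of questions is safe to learn, in addition to whether it is informative.

## Appendix A. Proof of Lemma 3

We work in the rotating coordinates. Since $J_t=\Omega^tJ\Omega^{1-t}$ and $\Phi_t=\Omega^tu$, the trace is $Z_t=\Omega^t\hat z_t$, where

$$
\hat z_t=\sum_{0\le j<\min(p,t)}J^ju+\lambda\gamma\,\Omega^\top\hat z_{t-1}.
$$

Thus $|\hat z_t-\hat z_\infty|\le B\zeta^t$ for some $\zeta<1$, where $\hat z_\infty=(I-\lambda\gamma\Omega^\top)^{-1}m_p(J)u$. For every vector $a$,

$$
\langle\hat z_\infty,(I-\gamma\Omega)a\rangle=\langle m_p(J)u,A(\gamma\Omega)a\rangle .
$$

Let $r_t=\hat s_t-\theta_tw$. Using $Jw+u=w$, we get $r_1=-\theta_1Jw$ and

$$
\begin{aligned}
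\theta_{t+1}-\theta_t&=\alpha\big\langle\hat z_t,\ (I-\gamma\Omega)(v-\theta_tw)+(\gamma\Omega J-I)r_t\big\rangle,\\
r_{t+1}&=J\big(r_t-(\theta_{t+1}-\theta_t)w\big).
\end{aligned}
$$

In case (i), set $d_t=\theta_t$ and $v^\circ=v$. In case (ii), set $d_t=\theta_t-1$ and $v^\circ=0$. In both cases, $v-\theta_tw=v^\circ-d_tw$ and $\langle\hat z_\infty,(I-\gamma\Omega)v^\circ\rangle=0$. So there is one constant $B$, independent of $\alpha$ and $\theta_1$, with

$$
\begin{aligned}
|d_{t+1}-(1-\alpha k)d_t|&\le B\alpha\big(|r_t|+\zeta^t|d_t|+\zeta^t|v^\circ|\big),\\
|r_{t+1}|&\le\rho|r_t|+B\alpha\big(|d_t|+|r_t|+\zeta^t|v^\circ|\big).
\end{aligned}
$$

Fix $\mu$ with $0<\mu\le\min\big(1,|k|/(2B)\big)$.

**Case (i).** Let $M_t=|d_t|+\mu|r_t|$. Take $\alpha$ small enough that $\alpha k\le1$ and $\mu\rho+2B\alpha\le\mu(1-\alpha k/2)$. Adding the two bounds gives

$$
M_{t+1}\le(1-\alpha k/2+B\alpha\zeta^t)M_t+2B\alpha\zeta^t|v| .
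$$

Since $\sum_t\zeta^t\le1/(1-\zeta)$,

$$
\sup_tM_t\le e^{B\alpha/(1-\zeta)}\Big(M_1+\frac{2B\alpha|v|}{1-\zeta}\Big).
$$

The multiplier of $M_t$ is eventually below $1-\alpha k/4$, and the added term tends to zero. Hence $M_t\to0$. The claims follow from $|s_t|\le|\theta_t||w|+|r_t|$ and $M_1\le(1+|Jw|)|\theta_1|$.

**Case (ii).** Let $M_t=|d_t|-\mu|r_t|$. Since $d_1\ne0$, we can decrease $\mu$ so that $M_1>0$. Take $\alpha$ small enough that $\mu\rho+2B\alpha\le\mu(1-B\alpha)$. Then

$$
M_{t+1}\ge(1+\alpha|k|/2-B\alpha\zeta^t)|d_t|-(\mu\rho+2B\alpha)|r_t|\ge(1+\alpha|k|/2-B\alpha\zeta^t)M_t .
$$

Every multiplier is positive, and all but finitely many exceed $1+\alpha|k|/4$. Therefore $|d_t|\ge M_t$ grows exponentially. ∎
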